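\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Inj}{\mathrm{Inj}}

\title{A Short Proof of the Intersection Theorem\\ for Unsupervised Concept Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{intersection theorem} of Squires and Ravikumar turns the identifiability of a latent concept generative model into a question about two sets of maps on the concept space.
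In this work, we give a short, self-contained proof.
One computation on closed sets shows that the natural transition between two feature equivalent models is defined almost everywhere, is measurable, and transports the concept distribution.
Fixing the points whose orbits leave its domain then makes it a global injection.
The argument needs neither a common image for the decoders nor the Lusin--Souslin theorem.
It proves the theorem without its continuity and support hypotheses, and as a necessary and sufficient condition.
We also recover the companion theorem on Blackwell equivalence, whose second assertion needs a correction on countable concept spaces.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Concepts extracted from a neural network are a sound basis for interpretation or steering only if the data determine them up to harmless symmetries.
\citet{squires2026} make this requirement precise by modeling concepts as latent variables with a distribution $Q$, from which a kernel $K$ generates the observed features.
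Their main result is the \emph{intersection theorem}: a model is identifiable up to a group $G$, provided that $G$ contains every transformation compatible with both the class of distributions and the class of kernels.

Proofs of such results share an outline.
Two competing models apply injections $\phi$ and $\phi'$ to their concepts, followed by the same noise.
One cancels the noise and relates the models by $(\phi')^{-1}\circ\phi$.
The work lies in showing that this map (i) is defined almost everywhere, (ii) is measurable, (iii) carries one concept distribution to the other, and (iv) can be turned into an injection of the whole concept space.

\citet{xi2023}, who introduced the intersection viewpoint, assume that all decoders have the same image, which settles (i) and (iv).
\citet{squires2026} do not make this assumption.
They restrict the sets, functions, and kernels to a common support, obtain (iii) from a separate cancellation lemma, and pass through a theorem on Blackwell equivalence.
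This route leaves (ii) implicit and needs the restricted maps to have equal images, which can fail (Example~\ref{ex:images}).
In fact, the part of the intermediate theorem that it uses has a counterexample (Example~\ref{ex:counter}).

The most streamlined argument we know is the one outlined by \citet[Section 3.1]{yi2026} for conditional models.
It already dispenses with continuity.
However, it secures (ii) by assuming that the injections are bimeasurable embeddings, and it avoids (iv) by defining transitions only modulo null sets.
To get bimeasurability from the original hypotheses, one invokes the Lusin--Souslin theorem on injective Borel images \citep[Section 15.A]{kechris1995}, whose usual proof rests on the separation of analytic sets.

In this work, we invert $\phi'$ only on countably many compact sets.
Measurability of images then comes from compactness, and (i)--(iii) all follow from a single identity.
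Iterating the same identity gives (iv).

\paragraph{Contributions}
The paper contains three results:
\begin{enumerate}
\item We give a direct proof of the intersection theorem, under weaker hypotheses and with a converse (Section~\ref{sec:intersection}).
Beyond basic measure theory, it uses only the regularity of a single measure, which we prove in one paragraph (Appendix~\ref{app:background}).
\item We show that the premise of the theorem must be read modulo null sets if it is to hold on an uncountable concept space (Section~\ref{sec:null}).
Our proof covers both this reading and the literal one.
\item We deduce that feature equivalence implies Blackwell equivalence, and determine exactly when the transition can be chosen injective (Section~\ref{sec:blackwell}).
\end{enumerate}
The framework is that of \citet{squires2026}.
Cancelling the noise is common to all three papers above, and appears earlier in \citet{khemakhem2020}.
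For decoders with a common image, an exact characterization modulo null sets is due to \citet[Lemma 2.1 and Theorem 2.2]{xi2023}.
Our two devices are also classical: passing to compact sets to obtain measurable images is standard in measure theory, and passing to an invariant set of full measure is standard in ergodic theory.
Our contribution is to show that they suffice for the whole theorem.

\section{NOTATION}\label{sec:notation}

The spaces $\cC$, $\cI$, and $\cZ$ are Polish and carry their Borel $\sigma$-algebras.
We write $f[A]$ and $f^{-1}[A]$ for images and preimages.
If $f$ is only partially defined, $f^{-1}[A]$ consists of the points at which $f$ is defined and takes a value in $A$.
The set of measurable injections from $\cC$ to $\cI$ is $\Inj(\cC\to\cI)$.

\paragraph{Distributions}
The set of probability distributions on $\cC$ is $\cP(\cC)$.
We write $Q'\ll Q$ if every $Q$-null set is $Q'$-null, and $Q\sim\mu$ if $Q$ and $\mu$ have the same null sets.
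We use the following form of Lusin's continuity theorem \citep[Theorem 17.12]{kechris1995}, proved in Appendix~\ref{app:background}.

\begin{fact}\label{fact:compact}
Let $P\in\cP(\cC)$ and let $f\colon\cC\to\cI$ be measurable.
There are compact sets $S_1,S_2,\ldots\subseteq\cC$ such that each restriction $f|_{S_n}$ is continuous and $P(\bigcup_n S_n)=1$.
\end{fact}

For continuous $f$, as in the original theorem, this says only that $P$ is tight.
If $\cC$ is also a countable union of compact sets, as in all three applications of \citet{squires2026}, there is nothing to prove.

\paragraph{Markov Kernels}
Juxtaposition denotes composition of Markov kernels, and $KQ=\int K(\cdot\mid c)\,Q(dc)$.
A measurable function $f$ defines the kernel $E_f\colon c\mapsto\delta_{f(c)}$, so that $(E_fQ)(A)=Q(f^{-1}[A])$.
For kernels or functions, $\sim_\mu$ denotes equality $\mu$-almost everywhere.

\section{LATENT CONCEPT GENERATIVE MODELS}\label{sec:setup}

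This section recalls the definitions we need from \citet{squires2026}.

\subsection{Basic Definitions}
A \textbf{latent concept generative model} is a pair $\M=(Q,K)$, where $Q\in\cP(\cC)$ and $K$ is a Markov kernel from the concept space $\cC$ to the feature space $\cZ$.
Two models $\M=(Q,K)$ and $\M'=(Q',K')$ are \textbf{feature equivalent} if $KQ=K'Q'$.
Given a kernel $T$ from $\cC$ to itself, $\M$ is \textbf{Blackwell coarser than $\M'$ under $T$} if
\[
Q'=TQ\qquad\text{and}\qquad K\sim_Q K'T.
\]
The models are \textbf{Blackwell equivalent} if each is coarser than the other under some kernel.

\begin{defn}\label{def:br}
A class $\cK$ of kernels from $\cC$ to $\cZ$ is \textbf{Blackwell reducible (BR)} if there are a space $\cI$ and a kernel $B$ from $\cI$ to $\cZ$ such that
\begin{enumerate}
\item every $K\in\cK$ has the form $BE_\phi$ with $\phi\in\Inj(\cC\to\cI)$, and
\item the map $R\mapsto BR$ is injective on $\{E_\phi Q:\phi\in\Inj(\cC\to\cI),\ Q\in\cP(\cC)\}$.
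\end{enumerate}
It is \textbf{continuous Blackwell reducible (CBR)} if the maps in the first condition can be taken continuous.
\end{defn}

\begin{defn}
A set $\cQ\subseteq\cP(\cC)$ is a \textbf{measure class} with base measure $\mu$ if $Q\sim\mu$ for every $Q\in\cQ$.
It has \textbf{full support} if, in addition, the support of $\mu$ is $\cC$.
\end{defn}

\subsection{Identifiability and Valid Transitions}
A \textbf{transition group} is a group $G$ of measurable bijections of $\cC$ under composition.
We write $\M\sim_G\M'$ if $\M$ is Blackwell coarser than $\M'$ under $E_g$ for some $g\in G$.
A model $\M$ is \textbf{identifiable up to $\sim_G$} in a class $\cM$ if $\M\sim_G\M'$ for every feature equivalent $\M'\in\cM$.

For a measure class $\cQ$ with base measure $\mu$ and a model $(Q,K)\in\cQ\times\cK$, the two \textbf{valid transition sets} are
\begin{align*}
\cT_Q(\cQ)&=\{\tau\in\Inj(\cC\to\cC): E_\tau Q\in\cQ\},\\
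\cT_K(\cK)&=\{\tau\in\Inj(\cC\to\cC): K\sim_\mu K'E_\tau\text{ for some }K'\in\cK\}.
\end{align*}

\section{MAIN RESULTS}\label{sec:results}

Section~\ref{sec:intersection} gives the complete proof of the intersection theorem.
The two subsections after it are complements and are not used in that proof.

\subsection{Intersection Theorem}\label{sec:intersection}

\begin{thm}\label{thm:main}
Let $\cM=\cQ\times\cK$, where $\cQ$ is a measure class with base measure $\mu$ and $\cK$ is BR.
Fix $\M=(Q,K)\in\cM$ and a transition group $G$.
Then $\M$ is identifiable up to $\sim_G$ in $\cM$ if and only if every $\tau\in\cT_Q(\cQ)\cap\cT_K(\cK)$ agrees $\mu$-a.e.\ with an element of $G$.
\end{thm}

\begin{proof}
Assume the condition on the intersection, and let $\M'=(Q',K')\in\cM$ be feature equivalent to $\M$.
Write $K=BE_\phi$ and $K'=BE_{\phi'}$.
Cancelling $B$ in $KQ=K'Q'$ gives $E_\phi Q=E_{\phi'}Q'=:R$.

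\smallskip\noindent\textbf{Transport:}
Let $S=\bigcup_nS_n$ be given by Fact~\ref{fact:compact} for $Q'$ and $\phi'$.
Define $t(c)$ to be the point of $S$ with $\phi'(t(c))=\phi(c)$, whenever there is one.
Since $\phi$ and $\phi'$ are injective, $t$ is a well-defined partial injection.
For closed $F\subseteq\cC$, the set $\phi'[F\cap S]$ is a countable union of compact sets.
Hence $t^{-1}[F]=\phi^{-1}[\phi'[F\cap S]]$ is Borel, and by injectivity of $\phi'$,
\begin{equation}\label{eq:key}
Q(t^{-1}[F])=R(\phi'[F\cap S])=Q'(F\cap S)=Q'(F).
\end{equation}
Taking $F=\cC$ shows that the domain of $t$ is a Borel set of full $Q$-measure.
The closed sets form a $\pi$-system generating the Borel sets, so $t$ is measurable and $Q(t^{-1}[A])=Q'(A)$ for every Borel set $A$.

\smallskip\noindent\textbf{Injectivity:}
Put $D_0=\cC$, $D_{n+1}=t^{-1}[D_n]$, and $D=\bigcap_nD_n$.
If $Q(D_n)=1$, then $Q(D_{n+1})=Q'(D_n)=1$, because $Q'\ll Q$.
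Thus $Q(D)=1$.
As $t$ is defined on $D$ and maps $D$ into $D$, the function
\[
\tau(c)=\begin{cases}t(c),&c\in D,\\ c,&c\notin D\end{cases}
\]
is a measurable injection of $\cC$ into itself, equal to $t$ almost everywhere.

\smallskip\noindent\textbf{Conclusion:}
We have $E_\tau Q=Q'$ and $K'E_\tau=BE_{\phi'\circ\tau}\sim_\mu K$, so $\tau\in\cT_Q(\cQ)\cap\cT_K(\cK)$.
Choose $g\in G$ with $g\sim_\mu\tau$.
Both relations remain true with $g$ in place of $\tau$, which says that $\M\sim_G\M'$.

\smallskip\noindent\textbf{Converse:}
Suppose that $\M$ is identifiable, and let $\tau$ lie in the intersection, with $K\sim_\mu K'E_\tau$ for some $K'\in\cK$.
The model $(E_\tau Q,K')\in\cM$ is feature equivalent to $\M$, so some $g\in G$ satisfies $K'E_g\sim_\mu K\sim_\mu K'E_\tau$.
Definition~\ref{def:br}, applied to point masses, shows that $c\mapsto K'(\cdot\mid c)$ is injective.
Hence $g\sim_\mu\tau$.
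\end{proof}

The intersection theorem and its corollary in \citet[Section 4.2]{squires2026} are the case of the next statement in which $\cQ$ has full support and $\cK$ is CBR.
Let $\cT(\cQ)=\bigcup_{Q\in\cQ}\cT_Q(\cQ)$ and $\cT(\cK)=\bigcup_{K\in\cK}\cT_K(\cK)$.

\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:main}, the inclusion $\cT_Q(\cQ)\cap\cT_K(\cK)\subseteq G$ implies that $\M$ is identifiable up to $\sim_G$ in $\cM$.
The inclusion $\cT(\cQ)\cap\cT(\cK)\subseteq G$ implies the same for every model in $\cM$.
\end{corollary}
\begin{proof}
The first inclusion implies the condition of Theorem~\ref{thm:main}, and the second implies the first at every $(Q,K)\in\cM$.
\end{proof}

\subsection{The Role of Null Sets}\label{sec:null}

The almost-everywhere condition in Theorem~\ref{thm:main} matters, because the literal inclusion in Corollary~\ref{cor:original} is very restrictive.

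\begin{prop}\label{prop:countable}
In the setting of Theorem~\ref{thm:main}, if $\cT_Q(\cQ)\cap\cT_K(\cK)\subseteq G$, then $\cC$ is countable.
\end{prop}
\begin{proof}
Only countably many points have positive $Q$-mass, so an uncountable $\cC$ contains distinct points $c_0,c_1,\ldots$ of mass zero.
Send each $c_k$ to $c_{k+1}$ and fix all other points.
This measurable injection equals the identity almost everywhere, so it lies in both transition sets.
Its image omits $c_0$, so it is not in $G$.
\end{proof}

Thus the literal theorem does not even need Fact~\ref{fact:compact}: one may take $S=\cC$, a countable union of singletons.
However, the applications of \citet{squires2026} to dictionary learning and independent component analysis tacitly identify maps that agree almost everywhere.
Theorem~\ref{thm:main} justifies that reading as well.

\begin{example}[Linear mixing]
Let $\cC=\mathbb{R}^d$, let $\mu$ be Lebesgue measure, and let $\cK$ consist of the kernels $E_A$ for injective linear maps $A\colon\mathbb{R}^d\to\mathbb{R}^p$.
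If $K=E_A$ and $\tau\in\cT_K(\cK)$, then $Ac=A'\tau(c)$ a.e.\ for some injective linear $A'$.
Applying a linear left inverse of $A'$ shows that $\tau$ agrees a.e.\ with a linear map $L$.
Then $A=A'L$, so $L$ is invertible.
Theorem~\ref{thm:main} therefore applies with $G=\mathrm{GL}(d)$, although the literal inclusion fails for every transition group.
\end{example}

\subsection{Blackwell Equivalence}\label{sec:blackwell}

\citet[Section 4.1]{squires2026} also state a theorem for arbitrary $Q$ and $Q'$.
Its first assertion is part (a) below.
Its second is that an injective transition exists whenever $\cK$ is CBR and both distributions have full support.
Part (b) proves the second assertion on every uncountable concept space, without either hypothesis, and gives the exact condition on countable ones.
Let $N(Q)=\{c\in\cC:Q(\{c\})=0\}$, and let $|\cdot|$ denote cardinality.

\begin{thm}\label{thm:blackwell}
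Let $\cK$ be BR, and let $\M=(Q,K)$ and $\M'=(Q',K')$ be feature equivalent models in $\cP(\cC)\times\cK$.
\begin{enumerate}
\item[(a)] $\M$ and $\M'$ are Blackwell equivalent.
\item[(b)] $\M$ is Blackwell coarser than $\M'$ under $E_\tau$ for some $\tau\in\Inj(\cC\to\cC)$ if and only if $|N(Q)|\le|N(Q')|$.
This condition holds whenever $\cC$ is uncountable or $Q'\ll Q$.
\end{enumerate}
\end{thm}
\begin{proof}[Proof of (a)]
The transport step in the proof of Theorem~\ref{thm:main} did not use the measure class assumption.
Extend its map $t$ by a constant outside its domain.
Then $E_tQ=Q'$ and $K\sim_QK'E_t$.
Exchanging the two models gives the other direction.
\end{proof}

Part (b) only requires redefining $t$ on a null set; see Appendix~\ref{app:proofs}.
Example~\ref{ex:counter} shows that continuity and full support do not imply the condition in (b).

\section{DISCUSSION}\label{sec:discussion}

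We have derived the intersection theorem from the identity~\eqref{eq:key}.
The proof never compares supports or images, never shows that $\phi'[\cC]$ is Borel, and needs no lemma for cancelling $K'$.
We close with two remarks on its scope.

\textbf{Weak supervision.}
The map $\tau$ depends only on $\phi$, $\phi'$, and $S$, and one set $S$ serves an entire measure class.
Hence, if $KQ_a=K'Q'_a$ for a family of distributions $Q_a,Q'_a\in\cQ$, the same $\tau$ carries every $Q_a$ to $Q'_a$.
This is the simultaneous transport property on which the conditional theory of \citet{yi2026} rests.

\textbf{What remains model-specific.}
To apply the theorem, one must still verify Blackwell reducibility and compute the intersection modulo null sets.
Our proof does not shorten these tasks.
The converse does guarantee that, for a measure class and a BR class of kernels, nothing is lost by studying the intersection.

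\appendix

\section{BACKGROUND}\label{app:background}

We include the textbook argument for Fact~\ref{fact:compact}.
It uses that, under a probability measure on a metric space, every Borel set can be approximated in measure from within by closed sets.
This holds because the sets that can be approximated both from within by closed sets and from without by open sets form a $\sigma$-algebra containing the closed sets.

\begin{proof}[Proof of Fact~\ref{fact:compact}]
Fix compatible complete metrics on $\cC$ and $\cI$, and let $\varepsilon>0$.
For each $n\ge1$, separability gives a countable Borel partition of $\cC$ into cells $A$ such that $A$ and $f[A]$ have diameter at most $1/n$.
Keep finitely many cells and shrink them to closed sets, so that their union $F_n$ satisfies $P(F_n)>1-\varepsilon2^{-n}$.
The set $L_\varepsilon=\bigcap_nF_n$ has measure at least $1-\varepsilon$.
It is closed and totally bounded, hence compact.
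The finitely many disjoint closed pieces of $F_n$ are relatively open in $F_n$, and $f$ varies by at most $1/n$ on each, so $f|_{L_\varepsilon}$ is continuous.
Take $S_k=L_{1/k}$.
\end{proof}

\section{ADDITIONAL EXAMPLES}\label{app:examples}

In both examples $\cI=\cZ$, the kernel $B$ is the identity, and $\cK=\{E_\phi,E_{\phi'}\}$ is CBR.

\begin{example}[Restriction to the support does not match the images]\label{ex:images}
Let $Q=Q'$ be uniform on $\cC=(0,1)$, let $\cZ$ be the unit circle, and put $\phi(c)=e^{2\pi ic}$ and $\phi'=-\phi$.
Both pushforwards are uniform on the circle, so restricting to their support removes nothing.
Yet $\phi(1/2)=-1$ is not a value of $\phi'$, and $(\phi')^{-1}\circ\phi$ is undefined at $1/2$.
With $S=\cC$, our construction exchanges the two open halves of the interval and fixes $1/2$.
\end{example}

\begin{example}[Full support does not give an injective transition]\label{ex:counter}
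Let $\cC=\{0\}\cup\{2^k:k\in\mathbb{Z}\}$, a closed subset of $\mathbb{R}$, and let $\cZ=[0,\infty]$.
Let $\phi'$ be the inclusion, and put
\[
\phi(0)=\infty,\qquad \phi(c)=1/c\ \ (0<c<1),\qquad \phi(1)=0,\qquad \phi(c)=2/c\ \ (c>1).
\]
The map $\phi$ is injective, and it is continuous at $0$, the only non-isolated point of $\cC$.
It sends $\cC\setminus\{0\}$ onto $\cC$.
Choose $Q$ with $N(Q)=\{0\}$, and define $Q'$ by $Q'(\{\phi(c)\})=Q(\{c\})$ for $c\ne0$.
Both distributions have full support, and $E_\phi Q=E_{\phi'}Q'$.
If an injection $\tau\colon\cC\to\cC$ satisfied $E_\tau Q=Q'$, we would have $Q'(\{\tau(0)\})=Q(\{0\})=0$.
This is impossible, since $Q'$ gives positive mass to every point.
\end{example}

\section{DEFERRED PROOFS}\label{app:proofs}

The proof below uses the classical fact that every uncountable Polish space contains a homeomorphic copy of the Cantor space $\{0,1\}^{\mathbb{N}}$ \citep[Corollary 6.5]{kechris1995}.

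\begin{proof}[Proof of Theorem~\ref{thm:blackwell}(b)]
If $\tau$ is injective and $E_\tau Q=Q'$, then $Q'(\{\tau(c)\})=Q(\{c\})$ for all $c$.
So $\tau$ injects $N(Q)$ into $N(Q')$, and the condition is necessary.
It holds if $Q'\ll Q$, since then $N(Q)\subseteq N(Q')$.
It also holds if $\cC$ is uncountable, since both sets have countable complements.

For sufficiency, let $t$ be the map from the transport step.
It is enough to find $\tau\in\Inj(\cC\to\cC)$ that agrees $Q$-a.e.\ with $t$.

\smallskip\noindent\textbf{Countable $\cC$:}
The map $t$ is defined at every point of positive $Q$-mass, and by \eqref{eq:key} it injects these points into $\cC\setminus N(Q')$.
Use $t$ on them, and use any injection into $N(Q')$ on the $Q$-null set $N(Q)$.
The resulting injection is measurable because $\cC$ is countable.

\smallskip\noindent\textbf{Uncountable $\cC$:}
The Cantor space is homeomorphic to its square, so $\cC$ contains uncountably many disjoint compact copies of it.
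One of these copies, say $W$, has $Q'(W)=0$.
If $(U_n)$ is a countable base of $\cC$, then $c\mapsto(\mathbf{1}_{U_n}(c))_n$ yields a measurable injection $j\colon\cC\to W$.
Let $\tau=t$ on the set $t^{-1}[\cC\setminus W]$, which has full $Q$-measure, and let $\tau=j$ elsewhere.
The two pieces are measurable injections with disjoint images, so $\tau$ is a measurable injection.
\end{proof}

\end{document}
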